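# A Short Proof of the Asymptotic Theory for Gaussian Variational Approximation of Canonical Generalised Linear Models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Gaussian variational approximation replaces a posterior distribution by the normal distribution nearest to it in Kullback-Leibler divergence. Integration is thereby exchanged for optimisation, which is often much cheaper than Markov chain Monte Carlo. The statistical question is whether the fitted mean and covariance can serve as an estimate and a measure of its error.

Moran (2013, Results 1–3) addresses this question for generalised linear models with canonical link, Gaussian prior, fixed dimension and bounded independent and identically distributed covariates. The main theorem is that the variational mean is consistent at rate $n^{-1/2}$, that it lies within $O_p(n^{-1})$ of the maximum likelihood estimator, and that the variational covariance approaches the inverse Fisher information. The argument assumes that the variational parameters stay bounded. It uses the stationarity equations, three matrix lemmas, series expansions of Gaussian integrals and the asymptotic theory of maximum likelihood.

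Later work treats wider classes of models. Xu and Campbell (2022, Theorem 6) deduce convergence of the mean and rescaled covariance from a variational Bernstein-von Mises theorem (Wang and Blei 2019). Nguyen et al. (2026) transfer consistency from the exact posterior to its approximation. Neither of these results gives rates. Katsevich and Rigollet (2024) obtain fine bounds on the distance to the posterior from a distinguished solution of the stationarity equations, assuming polynomial growth of third and fourth derivatives.

This paper proves Moran's theorem from one convexity inequality and one Taylor estimate. The proof never differentiates the variational objective and quotes no asymptotic result about the posterior or the maximum likelihood estimator. Existence, uniqueness and all the rates come from the same inequality. For the same class of models, it also removes the boundedness assumption on the variational parameters and bounds the covariance error by $O_p(n^{-3/2})$.

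## 2 Bayesian Generalised Linear Model

Let $y_1,\ldots,y_n$ be responses with covariates $\mathbf x_1,\ldots,\mathbf x_n\in\mathbb R^p$. The log-likelihood is

$$\ell(\boldsymbol\beta)=\sum_{i=1}^n\left\{y_i\mathbf x_i^T\boldsymbol\beta-b(\mathbf x_i^T\boldsymbol\beta)+c(y_i)\right\},$$

and the prior $p(\boldsymbol\beta)$ is $\mathcal N(\mathbf 0,\sigma_\beta^2\mathbf I)$ with $\sigma_\beta^2>0$ fixed. Taking $b(t)=e^t$ gives Poisson regression, and $b(t)=\log(1+e^t)$ gives logistic regression.

Write $\boldsymbol\beta_0$ for the true parameter, $\widehat{\boldsymbol\beta}$ for the maximiser of $\ell$, and $\eta_i=\mathbf x_i^T\boldsymbol\beta_0$. Given $\mathbf x_i$, the response $y_i$ has mean $b'(\eta_i)$ and variance $b''(\eta_i)$. The Fisher information and its population version are

$$\mathcal I_n=\sum_{i=1}^n b''(\eta_i)\mathbf x_i\mathbf x_i^T\qquad\text{and}\qquad\mathcal I=\mathbb E\left[b''(\eta_1)\mathbf x_1\mathbf x_1^T\right].$$

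Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $|\mathbf S|$ is the determinant of $\mathbf S$. The vector $\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I_p)$ is independent of the data, and $\mathbb E_Z$ averages over $\mathbf Z$ alone. In particular, $\mathbb E_Z\|\mathbf m+\mathbf S\mathbf Z\|^2=\|\mathbf m\|^2+\|\mathbf S\|^2$.

## 3 Gaussian Variational Approximation

For $q=\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$, the variational lower bound on the marginal log-likelihood is

$$\log\underline p(\mathbf y;\boldsymbol\mu,\boldsymbol\Sigma)=\mathbb E_q\left[\ell(\boldsymbol\beta)+\log p(\boldsymbol\beta)\right]+\tfrac12\log|2\pi e\boldsymbol\Sigma|.\tag{1}$$

The estimators $(\widehat{\boldsymbol\mu},\widehat{\boldsymbol\Sigma})$ maximise (1) over all $\boldsymbol\mu\in\mathbb R^p$ and all positive definite $\boldsymbol\Sigma$. The function $b$ enters (1) through the terms $B(\mathbf x_i^T\boldsymbol\mu,\mathbf x_i^T\boldsymbol\Sigma\mathbf x_i)$, where

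$$B(a,s^2)=\mathbb E\,b(T),\qquad T\sim\mathcal N(a,s^2).$$

As $b$ is convex, this expectation is defined in $(-\infty,\infty]$.

## 4 Consistency and Standard Error

### 4.1 Consistency

We work under the following conditions:

(A1) the pairs $(y_i,\mathbf x_i)$ are independent and identically distributed, $p$ is fixed, and $y_i|\mathbf x_i$ follows the model with parameter $\boldsymbol\beta_0$;

(A2) $\mathbf x_1$ is bounded and $\mathbb E[\mathbf x_1\mathbf x_1^T]$ is positive definite;

(A3) $b$ has three continuous derivatives on $\mathbb R$, and $b''>0$;

(A4) $B(a,s^2)<\infty$ for at least one pair $a\in\mathbb R$, $s>0$.

These all hold in the setting of Moran (2013). Positivity of $b''$ says only that the exponential family is non-degenerate. Condition (A4) is needed to define the estimators, since without it (1) is identically $-\infty$ as soon as some $\mathbf x_i\ne\mathbf 0$.

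The first lemma is deterministic. It combines two known ideas: the objective is convex in the mean and a square root of the covariance (Challis and Barber 2013, for the Cholesky factor), and the minimiser of a convex function can be located by examining a single ball (Fahrmeir and Kaufmann 1985; Hjort and Pollard 1993). Its closest relative is the stability bound of Sheng et al. (2025, Theorem 2.1), which concerns mean-field approximation of strongly log-concave densities and is proved from first-order conditions.

**Lemma 1.** *Let $f(\mathbf u)=\frac12\|\mathbf u\|^2+R(\mathbf u)$ be strictly convex and continuously differentiable on $\mathbb R^p$. Put*

$$G=\sup_{\|\mathbf u\|\le1+2\|\mathbf Z\|}\|\nabla R(\mathbf u)\|,\qquad\varepsilon=(\mathbb E_ZG^2)^{1/2},$$

*and suppose that $\varepsilon<1/4$. Then:*

*(i) over vectors $\mathbf m$ and symmetric positive definite matrices $\mathbf S$, the function*

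$$F(\mathbf m,\mathbf S)=\mathbb E_Zf(\mathbf m+\mathbf S\mathbf Z)-\log|\mathbf S|$$

*has a unique minimiser $(\widehat{\mathbf m},\widehat{\mathbf S})$, and $\|\widehat{\mathbf m}\|^2+\|\widehat{\mathbf S}-\mathbf I\|^2\le4\varepsilon^2$;*

*(ii) $f$ has a unique minimiser $\widehat{\mathbf u}$, and $\|\widehat{\mathbf u}\|\le2\varepsilon$.*

*Proof.* For symmetric $\mathbf S$, let $d=(\|\mathbf m\|^2+\|\mathbf S-\mathbf I\|^2)^{1/2}$, and let $\mathcal K$ be the ball $d\le1/2$. On $\mathcal K$ the eigenvalues of $\mathbf S$ lie in $[1/2,3/2]$, so $\mathbf S$ is positive definite and $\|\mathbf m+\mathbf S\mathbf Z\|\le1+2\|\mathbf Z\|$. Since $R$ is $G$-Lipschitz within that radius, the Cauchy-Schwarz inequality gives

$$\mathbb E_Z\left|R(\mathbf m+\mathbf S\mathbf Z)-R(\mathbf m'+\mathbf S'\mathbf Z)\right|\le\varepsilon\left(\|\mathbf m-\mathbf m'\|^2+\|\mathbf S-\mathbf S'\|^2\right)^{1/2}\tag{2}$$

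for any two pairs in $\mathcal K\cup\{(\mathbf 0,\mathbf 0)\}$. Hence $F$ is finite and continuous on $\mathcal K$. By (2) and the inequality $\log|\mathbf S|\le\operatorname{tr}(\mathbf S-\mathbf I)$, we have on $\mathcal K$

$$\begin{aligned}F(\mathbf m,\mathbf S)-F(\mathbf 0,\mathbf I)&\ge\tfrac12\left(\|\mathbf m\|^2+\|\mathbf S\|^2-p\right)-\operatorname{tr}(\mathbf S-\mathbf I)-\varepsilon d\\&=\tfrac12d^2-\varepsilon d.\end{aligned}\tag{3}$$

At a minimiser of $F$ over the compact set $\mathcal K$, the left side is at most zero. Thus $d\le2\varepsilon<1/2$ there, and the minimiser is interior to $\mathcal K$. As $f$ is strictly convex and $-\log|\mathbf S|$ is convex, $F$ is convex with values in $(-\infty,\infty]$, and strictly convex where finite. This local minimiser is therefore the unique global one, which proves (i).

For (ii), the definition of $G$ gives $\|\nabla R\|\le\varepsilon$ on the unit ball. There $f(\mathbf u)-f(\mathbf 0)\ge\frac12\|\mathbf u\|^2-\varepsilon\|\mathbf u\|$, and the argument following (3) applies again. □

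The second lemma bounds a Taylor remainder. In the Poisson and logistic cases it is immediate from $|b'''(t)|\le e^{|t|}$.

**Lemma 2.** *Assume (A3) and (A4). For each $K>0$ there is a constant $C$ such that*

$$|b'(\eta+t)-b'(\eta)-b''(\eta)t|\le Ct^2e^{Ct^2}\qquad\text{for all }|\eta|\le K,\ t\in\mathbb R.$$

*Proof.* For $|t|\le1$ this is Taylor's theorem. For $|t|>1$ it suffices to find $C_1$ with $|b'(v)|\le C_1e^{C_1v^2}$ for all $v$. Subtracting an affine function, we may suppose that $b(0)=b'(0)=0$, so that $b\ge0$.

Take $T\sim\mathcal N(a,s^2)$ with $a,s$ as in (A4). For $v\ge0$, convexity gives $b(T)\ge b'(v)\ge0$ whenever $T\ge v+1$. Hence

$$b'(v)\le\frac{B(a,s^2)}{\mathbb P(v+1\le T\le v+2)}\le C_1e^{C_1v^2}.$$

The case $v\le0$ is symmetric. □

**Result 1.** *Assume (A1)–(A4). With probability tending to one, $(\widehat{\boldsymbol\mu},\widehat{\boldsymbol\Sigma})$ and $\widehat{\boldsymbol\beta}$ exist and are unique. Moreover,*

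$$\widehat{\boldsymbol\mu}=\boldsymbol\beta_0+O_p(n^{-1/2}),\qquad\widehat{\boldsymbol\mu}=\widehat{\boldsymbol\beta}+O_p(n^{-1}),\qquad\widehat{\boldsymbol\Sigma}=\mathcal I_n^{-1}+O_p(n^{-3/2}).$$

*Proof.* By the law of large numbers, $\mathcal I_n/n\xrightarrow{p}\mathcal I$, which is positive definite by (A2) and (A3). We may therefore work on the event that $\mathcal I_n$ is invertible. Put

$$\mathbf L=\mathcal I_n^{-1/2},\qquad\mathbf w=\mathbf L\sum_{i=1}^n\mathbf x_i\{y_i-b'(\eta_i)\},\qquad\boldsymbol\beta(\mathbf u)=\boldsymbol\beta_0+\mathbf L(\mathbf w+\mathbf u).$$

Then $\mathbf L=O_p(n^{-1/2})$, and $\mathbf w\xrightarrow{d}\mathcal N(\mathbf 0,\mathbf I)$ by the central limit theorem. We apply Lemma 1 to

$$f(\mathbf u)=-\ell(\boldsymbol\beta(\mathbf u))+\tfrac\lambda2\|\boldsymbol\beta(\mathbf u)\|^2,\qquad\lambda\in\{0,\sigma_\beta^{-2}\}.$$

This function is strictly convex because $b''>0$ and the $\mathbf x_i$ span $\mathbb R^p$.

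Let $t_i=\mathbf x_i^T\mathbf L(\mathbf w+\mathbf u)$. Since $\mathbf L\sum_i\mathbf x_ib''(\eta_i)t_i=\mathbf w+\mathbf u$, we have

$$\nabla R(\mathbf u)=\nabla f(\mathbf u)-\mathbf u=\mathbf L\sum_{i=1}^n\mathbf x_i\left\{b'(\eta_i+t_i)-b'(\eta_i)-b''(\eta_i)t_i\right\}+\lambda\mathbf L\boldsymbol\beta(\mathbf u).$$

Consider the event that $\sqrt n\|\mathbf L\|\le M$ and $\|\mathbf w\|\le M$. By choice of $M$, its probability can be made arbitrarily close to one for all large $n$. Let $C$ denote constants depending only on $M$ and the model. The $\mathbf x_i$ and $\eta_i$ are bounded, so on this event, for $r\ge1$ and $\|\mathbf u\|\le r$, we have $|t_i|\le Crn^{-1/2}$ and $\|\boldsymbol\beta(\mathbf u)\|\le Cr$. Lemma 2 then gives

$$\sup_{\|\mathbf u\|\le r}\|\nabla R(\mathbf u)\|\le Cn^{-1/2}r^2e^{Cr^2/n}.$$

Take $r=1+2\|\mathbf Z\|$. The expectation $\mathbb E_Z[r^4e^{2Cr^2/n}]$ is finite for $n>16C$ and decreases with $n$. Hence $\varepsilon=O_p(n^{-1/2})$ for both values of $\lambda$, and Lemma 1 applies with probability tending to one.

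Every non-degenerate Gaussian distribution is the law of $\boldsymbol\beta(\mathbf m+\mathbf S\mathbf Z)$ for exactly one vector $\mathbf m$ and one symmetric positive definite $\mathbf S$. The correspondence is $\boldsymbol\mu=\boldsymbol\beta(\mathbf m)$, $\boldsymbol\Sigma=\mathbf L\mathbf S^2\mathbf L$. For $\lambda=\sigma_\beta^{-2}$, the lower bound (1) equals $-F(\mathbf m,\mathbf S)$ up to a constant. For $\lambda=0$, minimising $f$ is the same as maximising $\ell$. Parts (i) and (ii), respectively, therefore give the unique estimators

$$\widehat{\boldsymbol\mu}=\boldsymbol\beta_0+\mathbf L(\mathbf w+\widehat{\mathbf m}),\qquad\widehat{\boldsymbol\Sigma}=\mathbf L\widehat{\mathbf S}^2\mathbf L,\qquad\widehat{\boldsymbol\beta}=\boldsymbol\beta_0+\mathbf L(\mathbf w+\widehat{\mathbf u}).\tag{4}$$

Here $\mathbf w=O_p(1)$, while $\mathbf L$, $\widehat{\mathbf m}$, $\widehat{\mathbf S}-\mathbf I$ and $\widehat{\mathbf u}$ are all $O_p(n^{-1/2})$. The three estimates follow. □

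Result 1 contains Results 1–3 and equation (10) of Moran (2013), so the main theorem is proved. The remaining results are consequences of (4).

### 4.2 Standard Error

The covariance error in Result 1 is of smaller order than $\mathcal I_n^{-1}$ itself, which is what valid standard errors require.

**Result 2.** *Under (A1)–(A4), for each $1\le j\le p$,*

$$(\widehat\mu_j-\beta_{0j})\big/\widehat\Sigma_{jj}^{1/2}\xrightarrow{d}\mathcal N(0,1).$$

*Proof.* By (4), $\sqrt n(\widehat{\boldsymbol\mu}-\boldsymbol\beta_0)\xrightarrow{d}\mathcal N(\mathbf 0,\mathcal I^{-1})$ and $n\widehat{\boldsymbol\Sigma}\xrightarrow{p}\mathcal I^{-1}$. Apply Slutsky's theorem. □

## 5 Variational Information Criteria

The same representation recovers Results 5 and 6 of Moran (2013). With $q=\mathcal N(\widehat{\boldsymbol\mu},\widehat{\boldsymbol\Sigma})$, the criteria compared there can be written as

$$\begin{aligned}\mathrm{AIC}&=-2\ell(\widehat{\boldsymbol\beta})+2p,&\mathrm{VAIC}&=2\ell(\widehat{\boldsymbol\mu})-4\mathbb E_q\ell,\\\mathrm{BIC}&=-2\ell(\widehat{\boldsymbol\beta})+p\log n,\qquad&\mathrm{VBIC}&=-2\mathbb E_q\ell-\log|2\pi e\widehat{\boldsymbol\Sigma}|.\end{aligned}$$

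**Result 3.** *Under (A1)–(A4),*

$$\mathrm{VAIC}=\mathrm{AIC}+o_p(1)\qquad\text{and}\qquad\mathrm{VBIC}=\mathrm{BIC}+\log|\mathcal I|-p\log(2\pi)+o_p(1).$$

*Proof.* Keep $\widehat{\mathbf m}$, $\widehat{\mathbf S}$ and $\widehat{\mathbf u}$ as in (4), and let $R$ be the remainder for $\lambda=0$, so that $-2\ell(\boldsymbol\beta(\mathbf u))=\|\mathbf u\|^2+2R(\mathbf u)$. Since $R$ is $\varepsilon$-Lipschitz on the unit ball, both $-2\ell(\widehat{\boldsymbol\mu})$ and $-2\ell(\widehat{\boldsymbol\beta})$ equal $2R(\mathbf 0)+o_p(1)$. By (2) with $(\mathbf m',\mathbf S')=(\mathbf 0,\mathbf 0)$,

$$-2\mathbb E_q\ell=\|\widehat{\mathbf m}\|^2+\|\widehat{\mathbf S}\|^2+2R(\mathbf 0)+o_p(1)=-2\ell(\widehat{\boldsymbol\beta})+p+o_p(1).$$

Substitute these expressions into the criteria and use $n\widehat{\boldsymbol\Sigma}\xrightarrow{p}\mathcal I^{-1}$. □

## 6 Conclusion

Under (A1)–(A4), an affine change of variable makes the variational objective, on a fixed ball, that of a standard normal target plus a term with Lipschitz constant $O_p(n^{-1/2})$. Inequality (3) shows that such a term moves the optimum by at most twice this constant. Consistency, the rate of convergence, agreement with maximum likelihood and the validity of the standard errors all follow on undoing the change of variable.
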